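# The Membership Query Complexity of Read-Once Formulas over Every Finite Basis

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine over which finite bases of non-constant boolean gates read-once formulas can be exactly learned from membership queries alone. Exactly three behaviours occur. The number of queries needed on $n$ variables is polynomial, or lies between $2^{n^\alpha}$ and $2^{n^\beta}$ for constants $0<\alpha\le\beta<1$, or is $2^{\Theta(n)}$. We give explicit criteria for the three cases, decidable in polynomial time from the truth tables of the gates. The lower bounds hold for randomized algorithms. In the first case we give a polynomial time algorithm, which is randomized for some bases and may output a formula using gates outside the basis. For example, the basis (OR, XOR) needs polynomially many queries, (NAND, XOR) needs $2^{\Theta(\sqrt n)}$, and (AND, XOR) needs $2^{\Theta(n)}$, where all these gates have two inputs.

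## 1 Introduction

A formula is read-once if no variable occurs in it twice. Angluin, Hellerstein and Karpinski [AHK 93] showed that membership queries suffice to learn read-once formulas over (AND, OR) in polynomial time, and that they no longer suffice when NOT is added. Hellerstein and Karpinski [HK 90] (see also [BHHK 94]) extended the positive result to threshold gates, and proved a negative result for (AND, XOR).

In this paper we ask where the boundary between these two results lies. Bases for read-once formulas are often assumed to be closed under substitution of constants [V 09]. The question is then of little interest, because a non-monotone gate and a non-affine gate together yield all conjunctions of literals. The basis (AND, XOR) of [HK 90] is not closed in this way, and we make no such assumption.

We prove that a finite basis of non-constant gates can be learned with polynomially many membership queries if and only if it has at least one of the following properties, stated precisely in Section 2.

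1. Acting on independent random bits, the gates preserve some closed interval of probabilities inside $(0,1)$.
2. The gates are sensitive everywhere, or they preserve a constant $c$ and are sensitive at $(c,\dots,c)$.
3. The gates preserve both constants, and no nonempty set of inputs of a gate can be moved from all 0's to all 1's, one bit at a time, without ever changing the function induced on the other inputs.

Every other finite basis needs $2^{n^{\Omega(1)}}$ queries (Theorem 2). We then determine which bases need $2^{\Omega(n)}$ queries, and show that the rest need at most $2^{n^\beta}$ for some $\beta<1$ (Theorem 3). Here are some examples, in which the named gates have two inputs, except for the three-input majority MAJ.

| Polynomial | Intermediate | Exponential |
|---|---|---|
| OR, XOR | NAND, XOR | AND, XOR |
| NAND | "exactly two of three" | NAND, NOT |
| AND, OR, $x\oplus y\oplus z$ | AND, MAJ, $x\oplus(y\wedge\bar z)$ | AND, OR, $x\oplus(y\wedge\bar z)$ |

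Our algorithm also applies to the infinite basis of all symmetric gates that preserve both constants. This extends the polynomial time learnability of the threshold basis to many non-monotone gates.

We know of no earlier classification of this kind. Bshouty, Hancock and Hellerstein [BHH 95] learn read-once formulas over every finite basis when equivalence queries are also allowed, and their algorithm is our basic subroutine. With the transformations of [BHHK 94] it settles the monotone bases. Chistikov and Voronenko [CV 10], [C 12] replace equivalence queries by subcube identity queries. Goldman, Kearns and Schapire [GKS 93] identify majority and NAND formulas of logarithmic depth by sampling at a fixed point of the amplification function. Property 1 extends their idea.

For formulas that may repeat variables, learnability has been classified by the clone that the basis generates [D 99], [BCGM 26], [tC 26]. Our answer does not depend only on the clone. The bases (NAND), (NAND, XOR) and (NAND, NOT) each generate all boolean functions, and they fall into three different cases.

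The lower bounds rest on a uniform approximation theorem for amplification functions. Its proof uses amplification in the style of Moore and Shannon [MS 56], two elementary arguments from Post's completeness theorem [P 41], and an analytic form of the interpolation argument of Baker and Pixley [BP 75]. Sets of probabilities closed under given gates have been studied for their own sake by Yashunsky [Y 18].

## 2 Preliminaries

A *basis* $B$ is a set of non-constant boolean functions, called gates, each depending on all of its inputs. Unless we say otherwise, $B$ is finite and $k\ge2$ bounds its fan-in. Implied constants may depend on $B$. We include the one-input identity gate in $B$, which affects none of the conditions below.

*Formula* means read-once formula over $B$, and its *size* is its number of variables. Every formula depends on all of its variables. When composing formulas we always use copies on disjoint variables.

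The target is a formula on an unknown subset of $V_n=\{x_1,\dots,x_n\}$. Let $Q_B(n)$ be the least number of membership queries with which a deterministic algorithm identifies the function computed by every target. Randomized algorithms must succeed with probability at least $2/3$. The output need not be a formula over $B$.

For a partial assignment $\rho$, we write $f_\rho$ for the induced projection of $f$. The basis *preserves* $c\in\{0,1\}$ if $g(c,\dots,c)=c$ for all $g\in B$. It is *idempotent* if it preserves both constants. A function is *sensitive* at a point if changing some single bit changes its value, and *insensitive* there otherwise.

Let $\hat f(z_1,\dots,z_r)$ be the probability that $f=1$ when its inputs are independent and the $i$th is 1 with probability $z_i$. This is a multilinear polynomial. The *amplification function* is $A_f(p)=\hat f(p,\dots,p)$, and $\mu_p$ denotes the corresponding product distribution. If $f=g(f_1,\dots,f_r)$, then $A_f=\hat g(A_{f_1},\dots,A_{f_r})$. An interval $[l,u]$ is *invariant* if $\hat g([l,u]^r)\subseteq[l,u]$ for every gate $g$, where $r$ is the fan-in of $g$.

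Two points of a cube are adjacent if they differ in one bit. Let $I$ be a nonempty set of inputs of a gate $g$. A nonempty connected set $S\subseteq\{0,1\}^I$ is *blind* if $g_a$ is the same function for all $a\in S$. The whole cube $\{0,1\}^I$ is never blind. A *blind path* is a path from $0^I$ to $1^I$ whose points form a blind set.

The three properties of the introduction are these.

- **(P1)** Some interval $[l,u]$ with $0<l\le u<1$ is invariant.
- **(P2)** Every gate is sensitive at every point, or $B$ preserves some $c$ and every gate is sensitive at $(c,\dots,c)$.
- **(P3)** $B$ is idempotent and no gate has a blind path.

## 3 Learning from a Revealing Set

### 3.1 The basic subroutine

A *justifying assignment* for a variable is an assignment at which changing that variable changes the value of the function. We use the following result.

**Theorem [BHH 95]** *For each fixed $k$ there is a deterministic polynomial time algorithm that identifies any read-once formula over arbitrary gates of fan-in at most $k$, given membership queries and a justifying assignment for each relevant variable. The same holds for read-once formulas over arbitrary symmetric gates.*

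Both classes, with the constant functions added, are closed under projection.

Let $X\subseteq V_n$, let $\rho$ assign $V_n-X$, and let $J$ contain a justifying assignment in $f_\rho$ for each variable of $X$. The subroutine $\mathit{Identify}(X,\rho,J)$ runs the above algorithm on $f_\rho$. It returns a formula $\varphi$ for $f_\rho$ and a set $T$, consisting of the points queried and the pairs of points that witness $J$. If $X$ is empty, it makes the one possible query.

For any assignment $\sigma$ to $V_n-X$,

$$f_\sigma=f_\rho\quad\text{if and only if}\quad f_\sigma\text{ agrees with }\varphi\text{ on }T. \tag{1}$$

Indeed, if they agree on $T$, then $J$ is valid for $f_\sigma$, and the algorithm runs on $f_\sigma$ exactly as it ran on $f_\rho$.

### 3.2 Outline of the algorithm

As in [BHHK 94], we enlarge $X$ one variable at a time. In place of an equivalence query, we walk from $\rho$ to each point of a fixed set $H\subseteq\{0,1\}^n$, and use (1) to notice when the projection changes.

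For a tuple $h=(h_i)_{i\in I}$ of formulas on disjoint subsets of $V_n$, put $h(H)=\{h(x):x\in H\}\subseteq\{0,1\}^I$. Call $H$ *revealing* if, for every gate $g$, every nonempty set $I$ of its inputs and every such tuple, $h(H)$ is contained in no blind set of $g$. Call $H$ *universal* if $h(H)=\{0,1\}^I$ for all such tuples with $|I|\le k$. A universal set is revealing.

### 3.3 Lemmas

**Lemma 1** *Let $f$ be a formula, let $X\subseteq V_n$, and let $W$ be a connected set of assignments to $V_n-X$ that contains the restrictions of all points of a revealing set $H$. Suppose that $f_\sigma$ is the same function for all $\sigma\in W$, and that it depends on every variable of $X$. Then all variables of $f$ lie in $X$.*

*Proof:* Suppose not. If $X$ is empty, then $f(H)$ is a single point. This is a blind set of the identity gate, a contradiction.

Otherwise take a maximal subformula with no variable in $X$, and let $g$ be its parent gate. Let $h=(h_i)_{i\in I}$ be the children of $g$ that have no variable in $X$. At least one child does have such a variable.

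Let $\sigma,\tau\in W$ be adjacent, with $h(\sigma)\ne h(\tau)$. The changed variable lies in a single $h_i$, so $h(\sigma)$ and $h(\tau)$ are adjacent. Moreover

$$f_\sigma=F\big(g_{h(\sigma)}(\psi_1,\dots,\psi_s),\,y\big),\qquad f_\tau=F\big(g_{h(\tau)}(\psi_1,\dots,\psi_s),\,y\big)$$

with the same $F$ and $\psi_j$. Here the $\psi_j$ are the projections of the other children of $g$, and $y$ lists the variables of $X$ that are not below $g$.

Since $f_\sigma$ depends on all of $X$, each $\psi_j$ is non-constant and $F$ depends on its first argument. Fix $y$ so that $F$ is a bijection in that argument. The $\psi_j$ have disjoint variables, so they take every combination of values. Hence $g_{h(\sigma)}=g_{h(\tau)}$.

It follows that $h(W)$ is a blind set. It contains $h(H)$, a contradiction. □

**Lemma 2** *Suppose that $0<\delta\le A_f(p)\le1-\delta$ for every formula $f$ of size at most $n$, and that $|p'-p|\le\delta^k/(2n)$. Then $O(\delta^{-k}n\log n)$ independent samples from $\mu_{p'}$ form a universal set with probability at least $1-2^{-n}$.*

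*Proof:* A tuple of at most $k$ disjoint formulas takes any given value with probability at least $\delta^k$ under $\mu_p$, and therefore at least $\delta^k/2$ under $\mu_{p'}$. After identity gates and double negations are removed, there are $n^{O(n)}$ tuples. Apply the union bound. □

Let $d_c(f)$ be the least number of bits that must be changed in $(c,\dots,c)$ to change the value of $f$.

**Lemma 3** *If $d_c(f)\le w$ for every formula of size at most $n$, then the Hamming ball of radius $kw$ around $c^n$ is universal.*

*Proof:* The members of a tuple have disjoint variables, so their values can be changed independently. □

## 4 The Algorithm

$\mathit{Learn}^f(H)$

1. $X:=\emptyset$, $J:=\emptyset$, $\rho:=0^n$.
2. $(\varphi,T):=\mathit{Identify}(X,\rho,J)$.
3. For each $x\in H$ do:
   - (a) Follow a shortest path from $\rho$ to the restriction of $x$ to $V_n-X$.
   - (b) At each point $\sigma$ of the path, compare $f_\sigma$ with $\varphi$ on $T$. If they differ at some $t\in T$, go to step 5.
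4. Output $\varphi$ and halt.
5. Let $\tau$ precede $\sigma$ on the path, and let $y$ be the variable in which they differ.
   - (a) Add $t$ to $J$, and extend every member of $J$ by setting $y$ to $\tau(y)$.
   - (b) $X:=X\cup\{y\}$.
   - (c) Let $\rho$ be the restriction of $\tau$ to $V_n-X$, and go to step 2.

## 5 Correctness and Complexity

**Theorem 1** *Let $B$ be a finite basis, or any basis of symmetric gates. Given a revealing set $H$, the algorithm identifies every formula over $B$ in time $|H|\,n^{O(1)}$, using membership queries only.*

*Proof:* In step 5, (1) gives $f_\tau=f_\rho$, and $f_\tau(t)\ne f_\sigma(t)$. So the old members of $J$ remain justifying assignments, and the new member justifies $y$. Thus every call in step 2 is legitimate.

There are at most $n+1$ passes, each taking time $|H|\,n^{O(1)}$. When step 4 is reached, the union of the paths in step 3 satisfies the hypotheses of Lemma 1, whose proof does not use finiteness of $B$. Hence $\varphi=f$. □

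**Corollary 1.1** *If a finite basis $B$ satisfies (P2) or (P3), its formulas can be learned from membership queries in deterministic polynomial time. If it satisfies (P1), they can be learned in randomized polynomial time. In all three cases $Q_B(n)=n^{O(1)}$.*

*Proof:* Under (P2) there is a $c$ with $d_c(f)=1$ for every $f$, as one sees by following sensitive inputs down from the root. Apply Lemma 3.

Under (P3) take $H=\{0^n,1^n\}$. Then $h(H)=\{0^I,1^I\}$, and a blind set containing both points would contain a blind path.

Under (P1) we have $l\le A_f(l)\le u$ for all $f$. By multilinearity, invariance need only be checked at the corners $\{l,u\}^r$. It is therefore a finite system of polynomial inequalities with integer coefficients, and we may take $l$ algebraic. Lemma 2, with $p'$ a dyadic approximation to $l$, gives a random universal set of size $O(n\log n)$. Fixing one such set for each $n$ gives the bound on $Q_B$. □

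**Corollary 1.2** *Read-once formulas over the basis of all symmetric gates $g$ with $g(0,\dots,0)=0$ and $g(1,\dots,1)=1$, of unbounded fan-in, can be learned from membership queries in deterministic polynomial time.*

*Proof:* If $g$ is symmetric, then $g_a$ depends only on the weight of $a$. A path from $0^I$ to $1^I$ meets every weight. If it were blind, the whole cube would be blind. Hence $\{0^n,1^n\}$ is revealing. □

## 6 Approximation by Read-Once Formulas

We now show that when (P1) and (P2) fail, formulas can be built whose behaviour is prescribed under all the distributions $\mu_p$ at once.

### 6.1 Definitions

Let $D\subseteq[0,1]$ and $\theta:D\to\{0,1\}$. The *error* of a formula $f$ at $p$ is $|A_f(p)-\theta(p)|$, the probability under $\mu_p$ that $f\ne\theta(p)$. We call $\theta$ *approximable on* $E\subseteq D$ if there are formulas with arbitrarily small error uniformly on $E$. We call it *rapidly approximable* if, for some $\alpha>0$ and all large $n$, some formula of size at most $n$ has error at most $2^{-n^\alpha}$ throughout $D$.

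Put $l(p)=\inf_fA_f(p)$ and $u(p)=\sup_fA_f(p)$. For finite $Z\subseteq[0,1]$, let $K(Z)\subseteq[0,1]^Z$ be the closed convex hull of the vectors $(A_f(p))_{p\in Z}$. It contains the vector $v=(p)_{p\in Z}$, which comes from a single variable. For $Z'\subseteq Z$, it projects onto $K(Z')$. Operations on vectors are coordinatewise.

### 6.2 From finite sets to compact sets

**Lemma 4** *(a) $K(Z)$ is closed under $\hat f$ for every formula $f$. In particular $[l(p),u(p)]$ is invariant.*

*(b) Every boolean vector in $K(Z)$ is approximable on $Z$.*

*(c) If (P1) fails, then $K(Z)$ contains a boolean vector. If $B$ is also idempotent, this vector can be chosen to agree with any given $z\in K(Z)$ in the coordinates where $z$ is boolean.*

*Proof:* (a) The generating vectors are closed under $\hat f$, which is continuous and is affine in each vector argument. For the second statement take $Z=\{p\}$.

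(b) $K(Z)$ is the convex hull of the closure of the generating set. A boolean vector is an extreme point of $[0,1]^Z$, so it must lie in that closure.

(c) Let $z\in K(Z)$ have a non-boolean coordinate $z_p$. By (a) and the failure of (P1), either $l(z_p)=0$ or $u(z_p)=1$. Choose formulas $f_j$ for which $A_{f_j}(z_p)$ tends to 0 or to 1, and take a limit point of the vectors $A_{f_j}(z)\in K(Z)$. Coordinate $p$ is now boolean. The boolean coordinates of $z$ stay boolean, and they are unchanged if $B$ is idempotent. Repeat. □

Suppose a formula $F$ is insensitive at $a$, and its inputs differ from $a$ independently with probabilities $e_i$. Changing the output takes at least two wrong inputs, so

$$\Pr[F\ne F(a)]\le\sum_{i<j}e_ie_j. \tag{2}$$

The induction in the next proof is that of Baker and Pixley [BP 75].

**Lemma 5** *Let $D\subseteq[0,1]$ be compact, and let $\Theta$ be a finite set of continuous functions $D\to\{0,1\}$, each approximable on every finite subset of $D$. Suppose that for each $\theta\in\Theta$ there are a formula $F$ and $\theta_1,\dots,\theta_r\in\Theta$ such that, for all $p\in D$, $F$ is insensitive at $(\theta_1(p),\dots,\theta_r(p))$ and has value $\theta(p)$ there. Then every $\theta\in\Theta$ is rapidly approximable.*

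*Proof:* Let $m\ge2$ bound the sizes of the formulas $F$, and put $\eta=1/(2m^2)$. Call $E\subseteq D$ *good* if every $\theta\in\Theta$ has a formula with error at most $\eta$ on $E$.

By (2), substitution into the formulas $F$ reduces a common error bound $e$ to $m^2e^2$, and multiplies the largest size by at most $m$. On a good set, $t$ rounds therefore give error at most $2^{-2^t}$ and size $O(m^t)$. So it suffices to prove that $D$ is good.

Any $m-1$ points of $D$ lie in a good relatively open set $O$: choose formulas with error below $\eta$ at these points, and use continuity. The sets $O^{m-1}$ cover the compact space $D^{m-1}$. By the Lebesgue number lemma, we can partition $D$ into finitely many pieces so small that any union of at most $m-1$ pieces is good.

We show by induction on $j$ that every union $E$ of $j$ pieces is good. Let $j\ge m$, and fix $\theta$ with its $F,\theta_1,\dots,\theta_r$. Choose distinct pieces $E_1,\dots,E_r$ of $E$. The set $E-E_i$ is good, so some formula $f_i$ approximates $\theta_i$ on it with error at most $\eta/m^2$. At any point of $E$, at most one of the $f_i$ has a larger error than this. By (2), $F(f_1,\dots,f_r)$ has error at most $\eta$ on $E$. □

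### 6.3 Conditions for approximation

**Lemma 6** *Let $B$ fail (P1) and (P2). If $B$ preserves exactly one constant, that constant is rapidly approximable on $[0,1]$. If it preserves neither, both constants are.*

*Proof:* Let $Z$ be finite, and let $z\in K(Z)$ be boolean.

- **Case 1:** $B$ preserves only $c$.

  Some gate $g$ takes the value $c$ at both constant inputs, so $\hat g(z,\dots,z)$ is the constant vector $c$. Since (P2) fails, some gate is insensitive at $(c,\dots,c)$. Apply Lemmas 4(b) and 5 with $\Theta=\{c\}$.

- **Case 2:** $B$ preserves neither constant.

  For each $c$ choose a gate $g_c$ with $g_c(c,\dots,c)=1-c$. We follow Post's argument. If $g_0(x,\dots,x)$ is constant, then $K(Z)$ contains a constant boolean vector. Otherwise $g_0(x,\dots,x)=\bar x$, so $1-z\in K(Z)$. Not every gate is self-dual, since $[\frac12,\frac12]$ would then be invariant. Take a gate with $g(a)=g(\bar a)$, and substitute $z$ where $a_i=1$ and $1-z$ where $a_i=0$. This also gives a constant boolean vector. In either case $g_0$ or $g_1$ then gives the other one.

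  Since (P2) fails, some gate $F$ is insensitive at a point $b$. Put $c=F(b)$. Then $g_c(F,\dots,F)$ is insensitive at $(b,\dots,b)$, with value $1-c$. Apply Lemmas 4(b) and 5 with $\Theta=\{0,1\}$. □

**Lemma 7** *Let $B$ be idempotent, fail (P1) and (P2), and contain a non-monotone gate. Then there are $0\le p_0<p_1\le1$ with the following property. If $D$ is compact and $\theta:D\to\{0,1\}$ is continuous, with $\theta=0$ on $D\cap[0,p_0]$ and $\theta=1$ on $D\cap[p_1,1]$, then $\theta$ is rapidly approximable.*

*Proof:* For each $c$, some gate $g_c$ is insensitive at $(c,\dots,c)$. The formula $F=g_0(g_1,\dots,g_1)$ is then insensitive at both constant inputs. By Lemma 5 with $\Theta=\{\theta\}$, it suffices to approximate $\theta$ on finite sets.

Let $L=\{p:u(p)<1\}$ and $R=\{p:l(p)>0\}$. Then $0\in L$ and $1\in R$, and the two sets are disjoint because (P1) fails. If $p\in L$, then $[0,u(p)]$ is invariant, so $[0,p]\subseteq L$. Let $m$ be the size of $F$. Iterating $F$ and using (2), we see that $u(p)=1$ if and only if $A_f(p)>1-1/(2m^2)$ for some $f$. This is an open condition, so $L$ is closed. Thus $L=[0,p_0]$, and dually $R=[p_1,1]$, with $p_0<p_1$.

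**Claim 1:** *If $Z\subseteq(p_0,p_1)$ is finite, then $K(Z)$ contains the constant vectors 0 and 1.*

We treat 0 by induction on $|Z|$; the other case is dual. For one point the claim says that $l(p)=0$. In general, the induction hypothesis and Lemma 4(c) give, for each $p\in Z$, a boolean vector in $K(Z)$ that vanishes outside coordinate $p$. We are done unless these are the unit vectors $\mathbf e_p$. In that case let $q=\max Z$. The convex combination

$$\frac{v+\sum_{p\in Z}(q-p)\,\mathbf e_p}{1+\sum_{p\in Z}(q-p)}$$

lies in $K(Z)$, and all of its coordinates equal one number $q'\le q<p_1$. Since $l(q')=0$, applying suitable functions $A_f$ to it gives vectors tending to 0.

**Claim 2:** *If $Z\subseteq(p_0,p_1)$ is finite, then $K(Z)$ contains every boolean vector.*

By Claim 1, $K(Z)$ is closed under $\hat G$ for every projection $G$ of a formula. A non-monotone gate has NOT as a projection. The formula $F$ is not affine, since it is insensitive somewhere. In its polynomial over GF(2), choose a shortest monomial of degree at least two. Set the variables outside it to 0, and all but two of those in it to 1. The result is AND, up to negation of the inputs and the output.

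Hence $K(Z)$ is closed under $z\mapsto1-z$ and under products. For $r\in(0,1)-Z$, the vectors $1-(1-v^j)^{\lceil r^{-j}\rceil}$ tend, as $j\to\infty$, to the indicator vector of $\{p:p>r\}$. These indicator vectors generate all boolean vectors under NOT and AND. This proves the claim.

Now let $Z\subseteq D$ be finite. By Claim 2 and Lemma 4(c), some boolean $z\in K(Z)$ agrees with $\theta$ on $Z\cap(p_0,p_1)$. For $p\in Z\cap L$ we have $z_p\le u(p)<1$, so $z_p=0$. Dually $z_p=1$ for $p\in Z\cap R$. Thus $z$ agrees with $\theta$ on $Z$, and Lemma 4(b) applies. □

## 7 Approximation and Learnability

**Lemma 8** *Let $S\subseteq\{0,1\}^I$ be a blind set of a gate $g$. Let $h=(h_i)_{i\in I}$ be disjoint formulas of total size at most $n-k$, with $\Pr_{\mu_p}[h\notin S]\le\varepsilon$ for all $p\in[0,1]$. Then every randomized learning algorithm that makes at most $q$ queries on $n$ variables satisfies $(q+1)n\varepsilon\ge2/3$.*

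*Proof:* Let $x$ list $m=n-k$ of the variables, and let $y$ list one further variable for each input of $g$ outside $I$. For a uniformly random permutation $\pi$ of the $m$ coordinates, take the target $f^\pi=g(h(\pi x),y)$. Let $f^*=g_a(y)$, where $a\in S$. Then $f^\pi\ne f^*$, but the two agree whenever $h(\pi x)\in S$.

Fix $x$ of weight $j$. Under $\mu_{j/m}$ the most likely weight is $j$, so it has probability at least $1/(m+1)$. Conditioned on this weight, the sample is distributed as $\pi x$. Therefore $f^\pi$ and $f^*$ differ at any fixed point with probability at most $(m+1)\varepsilon\le n\varepsilon$.

Fix the coins of the algorithm, and run it on $f^*$ for at most $q$ queries. Mark the points queried. If it outputs a function other than $f^*$, also mark one point where that function differs from $f^*$. Whenever $f^\pi$ agrees with $f^*$ at all marked points, the algorithm fails on $f^\pi$. So its probability of success is at most $(q+1)n\varepsilon$. □

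**Theorem 2** *A finite basis $B$ has polynomially bounded $Q_B(n)$ if and only if it satisfies (P1), (P2) or (P3). Otherwise there is an $\alpha>0$ such that, for all large $n$, even randomized algorithms need $2^{n^\alpha}$ membership queries.*

*Proof:* One direction is Corollary 1.1. Suppose that all three properties fail.

- **Case 1:** $B$ is not idempotent.

  By Lemma 6, some constant $c$ is rapidly approximable on $[0,1]$. Apply Lemma 8 to the identity gate and $S=\{c\}$.

- **Case 2:** $B$ is idempotent.

  Some gate $g$ has a blind path $0^I=a^0,a^1,\dots,a^t=1^I$. This gate is not monotone, since otherwise $g_{0^I}=g_{1^I}$ would make all the $g_a$ equal. So Lemma 7 applies.

  Choose open intervals $J_1<\dots<J_t$ with disjoint closures inside $(p_0,p_1)$. The rest of $[0,1]$ consists of closed intervals $D_0<\dots<D_t$. For $i\in I$, let $\theta_i=a^j_i$ on $D_j$. On $J_j$, let $\theta_i=a^j_i$ if $a^{j-1}_i=a^j_i$, and leave it undefined otherwise. Each $\theta_i$ is continuous on a compact domain, and is rapidly approximable by Lemma 7. Let $h_i$ be an approximating formula of size at most $(n-k)/k$.

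  Fix $p$. With probability $1-2^{-n^{\Omega(1)}}$, we have $h_i=\theta_i(p)$ for every $i$ at which $\theta_i(p)$ is defined. If $p\in D_j$, this means that $h=a^j$. If $p\in J_j$, one coordinate is free, and $h\in\{a^{j-1},a^j\}$. In both cases $h$ lies on the blind path. Apply Lemma 8. □

**Corollary 2.1** *A finite symmetric basis has polynomial query complexity if and only if it is idempotent or satisfies (P1) or (P2).*

*Proof:* Symmetric gates have no blind paths, as shown for Corollary 1.2. □

**Corollary 2.2** *Read-once formulas over a single gate have superpolynomial query complexity if and only if the gate or its dual is insensitive at $(0,\dots,0)$ and satisfies $A(p)<p$ for all $0<p\le1$.*

*Proof:* A fixed point of $A_g$ in $(0,1)$ gives (P1). If there is none, we may assume by duality that $A_g(p)<p$ on $(0,1)$. Then (P1) fails and $g$ preserves 0. If $g$ also preserves 1, then by (2) it is sensitive at $(1,\dots,1)$, so (P2) holds. If it does not, then (P3) fails, and (P2) holds exactly when $g$ is sensitive at $(0,\dots,0)$. □

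## 8 Exponential and Intermediate Bases

### 8.1 Definitions

A gate is a *$c$-trap* if it is insensitive at $(c,\dots,c)$ and has an input which, when set to $c$, forces the output $c$.

The *forcing graph* has vertices 0 and 1. Each gate with an input which, when set to $c$, forces the output $c'$ contributes an arc $c\to c'$. The arc is *proper* if the gate has at least two inputs. A *forcing cycle* is a closed walk containing a proper arc.

A *blind corner* is a blind set of the form
$$\{a\in\{0,1\}^I:\ a\text{ is 0 on all of }I_0\ \text{ or }\ a\text{ is 1 on all of }I_1\},$$
where $I_0,I_1$ partition $I$. For example, $x\oplus(y\wedge\bar z)$ has one with $I_0=\{y\}$ and $I_1=\{z\}$.

We consider three conditions.

- **(E1)** $B$ preserves neither constant and has a forcing cycle.
- **(E2)** $B$ preserves exactly one constant $c$ and has a $c$-trap.
- **(E3)** $B$ is idempotent and has a 0-trap, a 1-trap and a gate with a blind corner.

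### 8.2 Lemmas

**Lemma 9** *Suppose that $B$ preserves $c$ and has no $c$-trap, or that $B$ has no forcing cycle and $c$ is arbitrary. Then there is a $\beta<1$ such that $d_c(f)\le kn^\beta$ for every formula $f$ of size $n$.*

*Proof:* Choose $\beta\in(0,1)$ with $(2k)^{1-\beta}(1-k^{-2})^\beta\le1$. We use induction on the formula. The bound is trivial for $n\le k$. For $n>k$ it suffices to bound $d_c(f)$ by $d_c$ of one proper subformula. By concavity, it also suffices to bound it by the sum of $d_c$ over at most $2k$ subformulas of total size at most $(1-k^{-2})n$.

- **Case 1:** $B$ preserves $c$ and has no $c$-trap.

  Let $f=g(f_1,\dots,f_r)$, with $f_1$ largest. If $g$ is sensitive at $(c,\dots,c)$, then $d_c(f)\le d_c(f_i)$ for some $i$. Otherwise, since $g$ is not a trap, there is an $a$ with $a_1=c$ and $g(a)\ne c$. Then $d_c(f)\le\sum_{i\ge2}d_c(f_i)$.

- **Case 2:** $B$ has no forcing cycle.

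  Descend from the root, always into a largest child, until two gates of fan-in at least two have been passed. This is possible since $n>k$. The subformula $f'$ reached has size at least $n/k^2$, and at most $2k$ side subformulas hang from the path. Hold $f'$ at the value $f'(c,\dots,c)$.

  Suppose this forces the output of $f$. Then it forces every gate on the path, because the parent of an unforced gate is unforced. The forced values form a walk in the forcing graph with two proper arcs. Consider the values before the first of these arcs, after the first, and after the second. Two of the three are equal, which gives a forcing cycle.

  So the output is not forced, and it can be changed by changing only side subformulas. □

For formulas over (AND, OR), the next lemma holds with $\beta=1/2$ by the length and width inequality of [MS 56].

**Lemma 10** *If $B$ is idempotent, there is a $\beta<1$ such that $d_0(f)\,d_1(f)\le n^{2\beta}$ for every formula $f$ of size $n$.*

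*Proof:* Put $\varepsilon=1/(4k^4)$, and choose $\beta\in[3/4,1)$ with $k^{1-\beta}(1-\varepsilon/2)^\beta\le1$. We use induction, the case of a variable being trivial. Let $f=g(f_1,\dots,f_r)$ with $r\ge2$, and let $n_i$ be the size of $f_i$. Write $s=d_0(f)$ and $t=d_1(f)$, and define $s_i,t_i$ likewise for $f_i$. For every $a\in\{0,1\}^r$,

$$g(a)=1\ \Rightarrow\ s\le\sum_{a_i=1}s_i,\qquad\qquad g(a)=0\ \Rightarrow\ t\le\sum_{a_i=0}t_i. \tag{3}$$

- **Case 1:** Some child, say $f_1$, has size $(1-\delta)n$ with $\delta\le\varepsilon$.

  Let $M=\max_{i\ge2}s_it_i$. We claim that $st\le s_1t_1+2k^2M$, and may assume that $st>k^2M$.

  Let $Y=\{i\ge2:t_i>t/k\}$, and let $a$ be 1 exactly on $\{1\}\cup Y$. Then $\sum_{a_i=0}t_i<t$, so $g(a)=1$ by (3). Each $i\in Y$ has $s_i\le kM/t$. Thus (3) gives $s_1\ge s-k^2M/t>0$. Dually $t_1\ge t-k^2M/s>0$. Multiplying the two inequalities proves the claim.

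  By induction,
  $$st\le\big((1-\delta)^{2\beta}+2k^2\delta^{2\beta}\big)n^{2\beta}\le\big(1-\delta+2k^2\delta^{3/2}\big)n^{2\beta}\le n^{2\beta}.$$

- **Case 2:** Every child has size less than $(1-\varepsilon)n$.

  Order the children by increasing $s_i/t_i$, and turn the inputs of $g$ from 0 to 1 in this order. At some step $j$ the output changes from 0 to 1. By (3), $s\le\sum_{i\le j}s_i$ and $t\le\sum_{i\ge j}t_i$.

  For $i\le i'$, the ordering and the induction hypothesis give $s_it_{i'}\le(s_it_is_{i'}t_{i'})^{1/2}\le n_i^\beta n_{i'}^\beta$. Therefore
  $$st\le\Big(\sum_{i\le j}n_i^\beta\Big)\Big(\sum_{i\ge j}n_i^\beta\Big)\le k^{2-2\beta}\Big(\frac{n+n_j}{2}\Big)^{2\beta}\le n^{2\beta}.\qquad\square$$

### 8.3 The classification

**Theorem 3** *Let $B$ be a finite basis that fails (P1), (P2) and (P3). If it satisfies (E1), (E2) or (E3), then $Q_B(n)=2^{\Theta(n)}$. Otherwise there are $0<\alpha\le\beta<1$ such that $2^{n^\alpha}\le Q_B(n)\le2^{n^\beta}$ for all large $n$. The lower bounds hold for randomized algorithms.*

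*Proof:* Suppose first that (E1), (E2) and (E3) all fail. The lower bound is Theorem 2. For the upper bound, either Lemma 9 applies, or $B$ is idempotent and has no blind corner. In the first case Lemma 3 shows that a ball of radius $O(n^\gamma)$ is universal, for some $\gamma<1$.

In the second case let $\gamma$ be the exponent of Lemma 10, and let $H$ be the union of the balls of radius $kn^\gamma$ around $0^n$ and $1^n$. Given a tuple $h$, let $I_1=\{i:d_0(h_i)\le n^\gamma\}$ and $I_0=I-I_1$. Then $d_1(h_i)\le n^\gamma$ for $i\in I_0$. On the first ball $h$ takes every value that is 0 on $I_0$. On the second it takes every value that is 1 on $I_1$. These two faces intersect, so a blind set containing $h(H)$ would contain a blind corner. Hence $H$ is revealing.

In both cases Theorem 1 gives $Q_B(n)\le2^{O(n^\gamma\log n)}$, and any $\beta\in(\gamma,1)$ will do.

Now suppose that one of the three conditions holds. Trivially $Q_B(n)\le2^n$. The lower bound uses the following claim.

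**Claim:** *Let $G(x,y)$ be a formula with $G(c,y)=c$ for all $y$, and $G(1-c,b)=c$ for some $b$. Suppose each constant occurring in $b$ is approximable on $D$. Then for every $j$, some formula of size $O(j)$ approximates $c$ on $D$ with error at most $2^{-j}$.*

Fix a tuple $w$ of formulas that equals $b$ with probability at least $1/2$ for all $p\in D$. Let $f_0$ be a variable, and let $f_j=G(f_{j-1},w)$ with a fresh copy of $w$. The event $f_j\ne c$ requires the two independent events $f_{j-1}\ne c$ and $w\ne b$. This proves the claim.

Under (E1), compose the gates along a forcing cycle. This gives a formula $G(x,y)$, with $y$ nonempty, such that $G(c,y)=c$ for some $c$ and all $y$. Since $G$ depends on $y$, a suitable $b$ exists. Under (E2), let $G$ be the trap and $b=(c,\dots,c)$. In both cases Lemma 6 allows $D=[0,1]$. Lemma 8, for the identity gate and $S=\{c\}$, gives the bound $2^{\Omega(n)}$.

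Under (E3), Lemma 7 applies as in the proof of Theorem 2. Choose $p^*\in(p_0,p_1)$. Then 0 is approximable on $[0,p^*]$, and 1 is approximable on $[p^*,1]$. Let $I_0,I_1$ define the blind corner. Apply the claim to the two traps. For $i\in I_0$ let $h_i$ approximate 0 on $[0,p^*]$, and for $i\in I_1$ let $h_i$ approximate 1 on $[p^*,1]$, each with size at most $(n-k)/k$ and error $2^{-\Omega(n)}$. For every $p$, the tuple $h$ then lies in the corner with probability $1-2^{-\Omega(n)}$. Apply Lemma 8. □

**Corollary 3.1** *Given the truth tables of a finite basis, one can decide in polynomial time which of the three behaviours it has.*

*Proof:* As noted for Corollary 1.1, (P1) is a system of polynomial inequalities in the two unknowns $l,u$. A gate of fan-in $r$ contributes $2^{r+1}$ inequalities of degree at most $r$, with coefficients of $O(r)$ bits. With a fixed number of real unknowns, solvability is decidable in polynomial time [R 92]. The other conditions can be checked directly, since a gate has at most $2^r$ sets $I$ and $3^r$ pairs $I_0,I_1$. □

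We end by finding the exponent for one intermediate basis.

**Theorem 4** *For the basis of two-input gates (NAND, XOR), $Q_B(n)=2^{\Theta(\sqrt n)}$.*

*Proof:* An invariant interval inside $(0,1)$ would contain $1/2$, by iterating $A_{\rm XOR}(p)=2p(1-p)$. Three NAND gates compute $G=x_1x_2\vee x_3x_4$, and iterating $A_G(p)=p^2(2-p^2)$ sends $1/2$ to 0. So (P1) fails. The basis preserves neither constant and NAND is insensitive at $(0,0)$, so (P2) fails.

By Lemma 6, some formula has $A_f\le1/4$ on $[0,1]$. Substitution into $G$ multiplies the size by 4 and reduces such a bound $e$ to $2e^2$. After $t$ rounds the size is $O(4^t)$ and the bound is at most $2^{-2^t}$. Lemma 8 gives the lower bound $2^{\Omega(\sqrt n)}$.

For the upper bound, we show by induction that under $\mu_{1/2}$ every formula of size $n$ satisfies
$$\Pr[f=1]\ge2^{-\sqrt n},\qquad \Pr[f=0]\ge2^{-\sqrt{2n}}.$$
This holds for a variable. Let the children of the root have sizes $n_1\ge n_2$. The smaller child takes each value with probability at least $2^{-\sqrt{2n_2}}\ge2^{-\sqrt n}$. This gives both bounds for an XOR root, and the first bound for a NAND root. For a NAND root we also have $\Pr[f=0]\ge2^{-\sqrt{n_1}-\sqrt{n_2}}\ge2^{-\sqrt{2n}}$. Now apply Lemma 2 and Theorem 1. □

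## 9 Open Problems

Under (P1) our polynomial time algorithm is randomized. An explicit universal set of polynomial size would make it deterministic. We do not know one even for the basis (NAND).

It is also open whether every intermediate basis has $Q_B(n)=2^{n^{\gamma+o(1)}}$ for some $\gamma$, and whether this exponent can be computed from the gates.
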